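\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathcal{Z}^*}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}

\title{A Simpler Analysis of Thresholding\\ for Sparse Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Principal Component Analysis (SPCA) asks for a direction of maximum variance with at most $k$ non-zero coordinates. Chowdhury, Drineas, Woodruff, and Zhou showed that thresholding the top singular vectors of any covariance matrix $\Ab$ gives a $k/\eps^3$-sparse vector whose variance falls short of the optimum by at most $3\eps\Tr(\Ab)$. We prove this in a few lines. After a transposition the objective is a sum over coordinates, so the cross term in the original proof never arises. For the same algorithm, the error improves to $\eps\Tr(\Ab)$, and this constant is optimal. We also shorten the proof of their guarantee for rounding a semidefinite relaxation, and show that its parameter $\beta$ can always be set to one.
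\end{abstract}

\section{Introduction}
The leading principal component of a dataset typically involves every feature, which makes it hard to say what it measures. Sparse Principal Component Analysis (SPCA) limits the number of features that the component may use~\citep{AGJ07}. For a positive semidefinite (PSD) matrix $\Ab\in\mathbb{R}^{n\times n}$ and an integer $k\ge1$, the problem is
\begin{equation}\label{eqn:spca}
\opt=\max\{\xb^\top\Ab\xb:\ \|\xb\|_2\le1,\ \|\xb\|_0\le k\}.
\end{equation}
We fix a maximizer $\xb^*$ throughout. The problem is \textsf{NP}-hard, even to approximate within some constant factor~\citep{CPR16}. \citet{CDWZ20} allow the output to have more than $k$ non-zero entries, and obtain guarantees for two thresholding algorithms. Our purpose is to simplify the proofs of these guarantees.

\medskip\noindent\textbf{Notation.}
The eigenvalues of $\Ab$ are $\sigma_1\ge\dots\ge\sigma_n\ge0$, and $\sigma_{n+1}=0$. The diagonal matrix $\Sig_\ell$ holds the first $\ell$ of them, and the columns of $\Ub_\ell\in\mathbb{R}^{n\times\ell}$ are corresponding orthonormal eigenvectors. Together they form a truncated Singular Value Decomposition (SVD) of $\Ab$. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_1$ is the sum of the absolute values of the entries. If $\Vb$ has columns $\vb_1,\dots,\vb_n$, then $\Vb_T$ consists of those indexed by $T$, with $\|\Vb_\emptyset\|_2=0$. Finally, $\|\xb\|_0$ counts non-zero entries and $\eb_i$ is the $i$-th standard basis vector.

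\subsection{Our Contributions}
Our main contribution (Section~\ref{sec:svd}) is a new proof of Theorem~2.1 of \citet{CDWZ20}. That theorem says that their algorithm \texttt{spca-svd} returns a $k/\eps^3$-sparse unit vector $\zb$ with
\begin{equation}\label{eqn:old}
\zb^\top\Ab\zb\ge\opt-3\eps\Tr(\Ab).
\end{equation}
The original proof splits $\xb^*$ into retained and discarded coordinates and expands the objective into two squares and a cross term. It controls the discarded part through $\|\xb^*\|_1\le\sqrt{k}$, takes $\eps$ sufficiently small, and finally rescales $\eps$. We need none of these steps. We pass from $\xb^*$ to its support and observe that deleting a column from a matrix lowers its squared spectral norm by at most the squared length of that column. Thresholding then costs $\eps^2\sigma_1$, where the original estimates give $(2\eps+\eps^2)\sigma_1$.

Section~\ref{sec:sdp} treats their second algorithm, \texttt{spca-sdp}, which rounds a solution of the semidefinite program (SDP)
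\begin{equation}\label{eqn:sdp}
\max\{\Tr(\Ab\Zb):\ \Zb\succeq0,\ \Tr(\Zb)\le1,\ \|\Zb\|_1\le k\}.
\end{equation}
Here our proof is a condensed form of theirs. The new point concerns the parameter $\beta$ that governs the sparsity of the output. They found it to be close to one in experiments, and we prove that $\beta=1$ is valid for every input.

All proofs use only the spectral theorem and the Cauchy--Schwarz and H\"older inequalities.

\subsection{Prior work}
Both algorithms are due to \citet{CDWZ20}. Our comparisons and theorem numbers refer to the arXiv text dated June 2021, which contains the simplest earlier proofs that we know. SVD thresholding was later published under the name ThreSPCA by \citet{CBZWD22}; we have not examined the proof in that version.

The ingredients of our argument are known. Writing the SPCA objective as the top eigenvalue of a sum of rank-one matrices, one per coordinate, is a device used by \citet{ABG08}. The closest work to our proof is that of \citet[Section~2.2]{LX20}. They derive the inequality of Lemma~\ref{lem:columns}, for two sets of size $k$, from SDP duality and use it as a cutting plane in an exact algorithm. We prove it directly, and our contribution is its application to thresholding. Replacing $\Ab$ by its rank-$\ell$ approximation at a cost of $\sigma_{\ell+1}$ is standard, and is done by \citet{PDK13} and in Lemma~2.2 of \citet{CDWZ20}.

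The relaxation in eqn.~\eqref{eqn:sdp} was introduced by \citet{AGJ07}; see \citet{DZ25} for a randomized rounding of it with multiplicative guarantees. The bound on the tail of a vector in Section~\ref{sec:sdp} is the classical estimate attributed to Stechkin; see \citet[Chapter~2]{FR13}.

\section{SPCA via SVD Thresholding}\label{sec:svd}
Algorithm~\ref{alg:svd} restates \texttt{spca-svd}. It keeps the coordinates where $\Ub_\ell$ has a long row, and solves the rank-$\ell$ problem exactly on them. The original sets $\ell=1/\eps$ and tacitly assumes that this is an integer at most $n$ and that some coordinate is kept. The rounding in line~1 and the default in line~4 only define the remaining cases.

\begin{algorithm}[htb]
\caption{\texttt{spca-svd} \citep{CDWZ20}}\label{alg:svd}
\begin{algorithmic}[1]
\Require PSD $\Ab\in\mathbb{R}^{n\times n}$, integer $k\ge1$, accuracy $\eps\in(0,1]$.
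\State $\ell\gets\min\{\lfloor1/\eps\rfloor,n\}$;
\State $\Vb\gets\Sig_\ell^{1/2}\Ub_\ell^\top$;
\State $R\gets\{i:\ \|\Ub_\ell^\top\eb_i\|_2^2\ge\eps^2/k\}$;
\State \textbf{return} a unit vector $\zb$ supported in $R$ that maximizes $\|\Vb\zb\|_2$ (or $\zb=\eb_1$ if $R=\emptyset$).
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:svd}
For every PSD matrix $\Ab$, every $k\ge1$, and every $\eps\in(0,1]$, Algorithm~\ref{alg:svd} returns a unit vector $\zb$ with $\|\zb\|_0\le k/\eps^3$ and
\[
\zb^\top\Ab\zb\ \ge\ \opt-(\sigma_{\ell+1}+\eps^2\sigma_1).
\]
The error $\sigma_{\ell+1}+\eps^2\sigma_1$ is at most $\eps\Tr(\Ab)$ if $1/\eps$ is an integer, and at most $2\eps\Tr(\Ab)$ in general. In particular, eqn.~\eqref{eqn:old} holds.
\end{theorem}

Each error term pays for one step of the algorithm. Replacing $\Ab$ by $\Vb^\top\Vb$ costs $\sigma_{\ell+1}$. Thresholding then deletes at most $k$ of the columns of $\Vb$ that $\xb^*$ uses, each of squared length at most $\eps^2\sigma_1/k$. By the next lemma, the loss is at most the sum of these squared lengths.

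\begin{lemma}\label{lem:columns}
For any matrix $\Vb$ and any two sets $S,R$ of column indices,
\[
\|\Vb_S\|_2^2\ \le\ \|\Vb_R\|_2^2+\sum_{i\in S\setminus R}\|\vb_i\|_2^2.
\]
\end{lemma}

Appendix~\ref{app:proofs} proves the lemma and the theorem. Appendix~\ref{app:notes}, which those proofs do not use, shows that the constant in $\eps\Tr(\Ab)$ is optimal for this algorithm and that other thresholds give sparser outputs.

\section{SPCA via SDP Relaxation and Thresholding}\label{sec:sdp}
Algorithm~\ref{alg:sdp} restates \texttt{spca-sdp}, with the number $s$ of retained coordinates as an input. \citet{CDWZ20} choose $s=9k^2\beta^2/\eps^2$, with $\beta$ as in the theorem below, and assume that the rows of $\Ab$ have unit norm.

\begin{algorithm}[htb]
\caption{\texttt{spca-sdp} \citep{CDWZ20}}\label{alg:sdp}
\begin{algorithmic}[1]
\Require PSD $\Ab\in\mathbb{R}^{n\times n}$, integers $k\ge1$ and $s\ge0$.
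\State $\Zb\gets$ an optimal solution of eqn.~\eqref{eqn:sdp};
\State $\Zb_1=\ub\ub^\top\gets$ the leading term of an eigendecomposition of $\Zb$;
\State \textbf{return} the vector $\zb$ obtained from $\ub$ by zeroing all but $s$ entries of largest magnitude.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sdp}
Let the rows of the PSD matrix $\Ab$ have Euclidean norm at most one. Let $\alpha\ge1$ and $\beta>0$ satisfy $\Tr(\Ab\Zb)\le\alpha\Tr(\Ab\Zb_1)$ and $\|\Zb_1\|_1\le\beta\|\Zb\|_1$. Then Algorithm~\ref{alg:sdp} returns $\zb$ with $\|\zb\|_0\le s$, $\|\zb\|_2\le1$, and
\[
\zb^\top\Ab\zb\ \ge\ \frac{\opt}{\alpha}-\frac{2\beta k}{\sqrt{s+1}}.
\]
Moreover, the condition on $\beta$ always holds with $\beta=1$.
\end{theorem}

\begin{proof}
Clearly $\|\zb\|_0\le s$ and $\|\zb\|_2^2\le\|\ub\|_2^2\le\Tr(\Zb)\le1$. Put $\rb=\ub-\zb$. The $(s+1)$-st largest magnitude in $\ub$, if there is one, is at most $\|\ub\|_1/(s+1)$. Hence $\|\rb\|_2^2\le\|\rb\|_\infty\|\rb\|_1\le\|\ub\|_1^2/(s+1)$. Since $\Ab$ is symmetric with rows of norm at most one,
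\[
\ub^\top\Ab\ub-\zb^\top\Ab\zb=(\ub+\zb)^\top\Ab\rb
\le\|\ub+\zb\|_1\|\Ab\rb\|_\infty
\le2\|\ub\|_1\|\rb\|_2
\le\frac{2\|\ub\|_1^2}{\sqrt{s+1}}.
\]
On the right, $\|\ub\|_1^2=\|\Zb_1\|_1\le\beta k$. On the left, $\ub^\top\Ab\ub\ge\Tr(\Ab\Zb)/\alpha\ge\opt/\alpha$, because $\|\xb^*\|_1^2\le k$ makes $\xb^*(\xb^*)^\top$ feasible in eqn.~\eqref{eqn:sdp}. This proves the bound.

For the last claim, let $\gb\in\{\pm1\}^n$ be a vector of signs of $\ub$. Since $\Zb-\Zb_1$ is PSD,
\[
\|\Zb_1\|_1=\gb^\top\Zb_1\gb\le\gb^\top\Zb\gb\le\|\Zb\|_1.\qedhere
\]
\end{proof}

\paragraph{Interpretation of the guarantee.}
For any $\eps>0$ and $s=9k^2\beta^2/\eps^2$, rounded in either direction, the additive error is at most $2\eps/3$. This gives Theorem~3.1 of \citet{CDWZ20}, which asserts error $\eps$ at that sparsity. Taking $\beta=1$ shows that $\lfloor4k^2/\eps^2\rfloor$ coordinates always suffice for error $\eps$, so the sparsity can be fixed before the SDP is solved.

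\section{Conclusion, limitations, and future work}
The guarantee for SVD thresholding follows from one inequality on column deletion, and the guarantee for SDP rounding needs no assumption on $\beta$. Our results keep the limitations of the originals. The output may have more than $k$ non-zero entries, and an error of $\eps\Tr(\Ab)$ is informative only if $\opt$ exceeds an $\eps$ fraction of the total variance. Theorem~\ref{thm:sdp} also still depends on $\alpha$. It would be useful to explain why $\alpha$ is so close to one on the genetic data studied by \citet{CDWZ20}.

\appendix
\section{SPCA via SVD thresholding: Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:columns}]
A matrix and its transpose have the same spectral norm, and for every unit vector $\wb$,
\[
\|\Vb_S^\top\wb\|_2^2=\sum_{i\in S}(\vb_i^\top\wb)^2
\le\sum_{i\in R}(\vb_i^\top\wb)^2+\sum_{i\in S\setminus R}(\vb_i^\top\wb)^2
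\le\|\Vb_R\|_2^2+\sum_{i\in S\setminus R}\|\vb_i\|_2^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:svd}]
The squared row norms of $\Ub_\ell$ sum to $\ell\le1/\eps$, so $|R|\le k/\eps^3$. Thus $\zb$ is a $k/\eps^3$-sparse unit vector.

Let $S$ be the support of $\xb^*$, so $|S|\le k$. For $i\notin R$, the column $\vb_i=\Sig_\ell^{1/2}\Ub_\ell^\top\eb_i$ has $\|\vb_i\|_2^2\le\sigma_1\eps^2/k$. Therefore
\begin{equation}\label{eqn:chain}
\opt-\sigma_{\ell+1}
\le\|\Vb\xb^*\|_2^2
\le\|\Vb_S\|_2^2
\le\|\Vb_R\|_2^2+\eps^2\sigma_1
\le\|\Vb\zb\|_2^2+\eps^2\sigma_1
\le\zb^\top\Ab\zb+\eps^2\sigma_1.
\end{equation}
The first and last steps hold because the eigenvalues of $\Ab-\Vb^\top\Vb=\Ab-\Ub_\ell\Sig_\ell\Ub_\ell^\top$ lie in $[0,\sigma_{\ell+1}]$. The three middle steps use, in order, $\|\xb^*\|_2\le1$, Lemma~\ref{lem:columns}, and the choice of $\zb$.

Finally, let $m=\lfloor1/\eps\rfloor$. Then $\sigma_1+m\sigma_{\ell+1}\le\Tr(\Ab)$, since $\ell=m$ or $\sigma_{\ell+1}=0$. If $m=1/\eps$, multiplying by $\eps$ gives $\sigma_{\ell+1}+\eps\sigma_1\le\eps\Tr(\Ab)$, which suffices. In general, $\sigma_{\ell+1}\le\Tr(\Ab)/(m+1)\le\eps\Tr(\Ab)$ and $\eps^2\sigma_1\le\eps\Tr(\Ab)$.
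\end{proof}

\section{Additional Notes on Tightness and Sparsity}\label{app:notes}
In this appendix, $1/\eps$ is an integer and $\Ab\ne\mathbf{0}$.

\paragraph{The constant is optimal.}
Let $\ell=1/\eps\ge2$ and $0<\gamma<1$. For $n$ large, choose unit vectors $\qb_1,\dots,\qb_\ell$ with disjoint supports inside $\{1,\dots,n-1\}$. Choose them so that the first entry of $\qb_1$ has square $\eps^2/k$ and every other entry of these vectors has a smaller square. Set
\[
\Ab=\sum_{j=1}^{\ell}\qb_j\qb_j^\top+\gamma\,\eb_n\eb_n^\top .
\]
Then $\Ub_\ell\Ub_\ell^\top=\sum_j\qb_j\qb_j^\top$, so Algorithm~\ref{alg:svd} selects $R=\{1\}$ and attains $\zb^\top\Ab\zb=\eps^2/k$. On the other hand, $\opt\ge\eb_n^\top\Ab\eb_n=\gamma$. Hence
\[
\frac{\opt-\zb^\top\Ab\zb}{\eps\Tr(\Ab)}\ \ge\ \frac{\gamma-\eps^2/k}{1+\eps\gamma}.
\]
The right side tends to one as $\eps\to0$ and $\gamma\to1$. So no error bound $c\,\eps\Tr(\Ab)$ with an absolute constant $c<1$ holds for this algorithm.

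\paragraph{Other thresholds.}
For any $\ell\le n$ and any set $R$, the steps of eqn.~\eqref{eqn:chain} show that the output of line~4 satisfies
\[
\opt-\zb^\top\Ab\zb\ \le\ \sigma_{\ell+1}+\sum_{i\in S\setminus R}\|\vb_i\|_2^2 .
\]
If the threshold in line~3 is raised to $\eps/k$, then $|R|\le k/\eps^2$ and the error is still at most $\sigma_{\ell+1}+\eps\sigma_1\le\eps\Tr(\Ab)$. Alternatively, take $\ell=n$, so that $\|\vb_i\|_2^2=A_{i,i}$, and let $R=\{i:A_{i,i}\ge\eps\Tr(\Ab)/k\}$. This is diagonal thresholding in the style of \citet{JL09}. It has $|R|\le k/\eps$, again with error at most $\eps\Tr(\Ab)$.

\end{document}
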